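\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
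\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\CM}{\mathrm{CM}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{Global learning and uncertainty quantification\\ for signatures on weighted spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a path functional can be learned \emph{globally}, i.e.~in a weighted supremum norm over all $\alpha$-H\"older rough paths, from $N$ noisy values along sample paths of a fractional Brownian motion with Hurst index $H\in(1/4,1/2]$. Let $1/2-H<\alpha<H$, let the weight be $\exp(\beta\|\bx\|_\alpha^\gamma)$, and let the signature kernel have coefficients $n^{\delta n+o(n)}$ with $\delta<\alpha-1/\gamma$. We prove that the Gaussian process posterior contracts at the rate $N^{-r+o(1)}$, where $r=(\alpha-1/\gamma-\delta)/(2H-2\delta)$, and that no estimator has a better exponent on the unit ball of the reproducing kernel Hilbert space. Least squares on the truncated signature attains this exponent without knowing $H,\alpha,\gamma$ or $\delta$. The global credible bands have at least their nominal asymptotic coverage for every function in the reproducing kernel Hilbert space, whereas their coverage tends to zero for the running maximum. The results rest on a sharp inequality which bounds a linear function of the signature at every rough path by its mean square under the training law.
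\end{abstract}

\tableofcontents

\section{Introduction}

We study signature regression when the error is measured on the whole path space. This includes paths that are larger, and rougher, than every path in the training set.

Linear functions of the signature approximate continuous path functionals uniformly on compact sets. Cuchiero, Schmocker and Teichmann \cite[Theorem~5.4]{CST} removed the compactness: these functions are dense in a weighted space $\cB_\psi$ of functionals on rough paths. They also realized signature kernels \cite{KO,Salvi,CLX} as covariances of $\cB_\psi$-valued Gaussian processes, with the aim of quantifying the uncertainty of signature kernel regression \cite[Section~6]{CST}. As they point out in \cite[Section~7]{CST}, their theorems do not say how a global approximation is to be learned. Three questions therefore remain. Can samples from a single reference process determine a functional in the norm of $\cB_\psi$? If so, at which rate? And can the error bars of the Gaussian process be trusted?

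We answer these questions for Brownian training data, as used in \cite[Section~7]{CST}, and for fractional Brownian training data with $1/4<H<1/2$. For $\alpha$-H\"older test paths with $1/2-H<\alpha<H$, the weight $\exp(\beta\|\bx\|_\alpha^\gamma)$, and kernel coefficients of order $n^{\delta n}$, the answers are governed by the exponent
\begin{equation}\label{eq:r}
r=\frac{\kappa-\delta}{2(H-\delta)},\qquad\text{where }\kappa:=\alpha-\frac1\gamma>\delta .
\end{equation}
For targets in the reproducing kernel Hilbert space, the posterior contracts in $\cB_\psi$ at the rate $N^{-r+o(1)}$, and the exponent is minimax (Theorem~\ref{thm:rate}). One least squares estimator attains it for all parameters at once (Theorem~\ref{thm:ls}). The credible bands are asymptotic confidence bands, without any inflation (Theorem~\ref{thm:cover}). Strong regularity of the target cannot be dispensed with: the same theorem shows that a non-vanishing coverage forces the target to be approximable by truncated signatures at a superexponential speed.

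The main step is Theorem~\ref{thm:main}. It states that the best constant in
\[
\|P\|_{\cB_\psi}\le\Lambda_n\|P\|_{L^2(\text{training law})},
\]
for linear functions $P$ of the signature up to level $n$, is $\Lambda_n=n^{(H-\kappa)n+o(n)}$. No such inequality holds for general polynomials on path space. For instance, $1-\sum_j(x_{j/k}-x_{(j-1)/k})^2$ has degree two and equals one at the zero path, but it tends to zero in $L^2$ of the Wiener measure. We first show that a signature polynomial of level $n$ is controlled by its values on polygons with $5n$ edges. We then remove the Gaussian noise around such a polygon by analytic interpolation in the covariance of the noise.

Let us relate this to the literature. Gaussian processes with signature covariances were used for regression in \cite{TO}. Density of signatures in $L^p$ is proved in \cite{CP,Orth}, and \cite{Orth} also constructs orthogonal signature polynomials for time-extended Brownian motion. Rates for truncated signatures are obtained in \cite{Horvath,ABPR}, and statistical guarantees for signature kernel ridge regression in \cite{BK}. We know of no earlier rate or coverage result that is uniform over paths rougher than the training paths. For H\"older continuous regression functions of an infinite dimensional input, even pointwise rates are slower than any power of $N$, see \cite{Mas}.

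Several of our tools have known origins. Supremum norm rates are derived from embedding inequalities in the general theory of \cite{FS}, where such an inequality is an assumption. Fractional powers of the noise level are familiar from the extrapolation of analytic functions \cite{DT}. The contrast between conservative and vanishing coverage is known for Gaussian priors in Hilbert norms \cite{Cox,KVZ}. We use Borell's inequality as in \cite{CLL}, and analytic families in the spirit of \cite{Stein}.

\subsection{Motivational examples}\label{sec:examples}

Our first example is a linear rough differential equation $dZ=M_0Z\,dt+\sum_iM_iZ\,d\bx^i$ with unknown matrices $M_i$ of unknown size. Let $f(\bx)$ be a component of $Z_1$. Its signature coefficients grow at most geometrically, so $f$ lies in the reproducing kernel Hilbert space with coefficients $\log(n+2)^n$, for which $\delta=0$. From $N$ noisy values of $f$ along Brownian paths, least squares produces a linear function $\widehat P_N$ of the signature with
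\[
\sup_{\|\bx\|_\alpha\le R}|\widehat P_N(\bx)-f(\bx)|\le N^{-\alpha+o_\PP(1)}\qquad\text{for all }0<\alpha<\tfrac12\text{ and }R>0 .
\]
Thus the learning exponent is the H\"older exponent of the test paths.

The second example concerns model risk. Suppose that we train the unweighted signature kernel on paths with Hurst index $H$, but use the result on paths with Hurst index $H'\in(1/4,H)$. The two laws are mutually singular. Nevertheless, the minimax error in $L^2$ of the new law is $N^{-H'/(2H)+o(1)}$, and kernel regression attains it. Both examples follow from Corollary~\ref{cor:norms}.

The third example is the running maximum, which is learned numerically in \cite[Section~7]{CST}. It belongs to $\cB_\psi$. Yet the probability that it lies in the credible band tends to zero, for each of the signature kernels above and each credibility level (Example~\ref{ex:max}).

\medskip
Section~\ref{sec:setting} fixes the setting and estimates single signature components. The global inequality is proved in Section~\ref{sec:ineq}. We apply it to learning rates in Section~\ref{sec:learn} and to credible bands in Section~\ref{sec:uq}. Appendix~\ref{app} contains the Gaussian computations needed in Section~\ref{sec:ineq}.

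\subsection{Notation}

Paths are defined on $[0,1]$ and start at the origin, and $d\ge1$ is fixed. A \emph{word} is a finite sequence $I=(i_1,\ldots,i_l)$ in $\{0,\ldots,d\}$, where the letter $0$ stands for time. We put $|I|:=l$ and $e_I:=e_{i_1}\otimes\cdots\otimes e_{i_l}$. The homogeneous $p$-variation norm on $[s,t]$ is denoted by $\|\cdot\|_{p\text{-var};[s,t]}$, where the interval $[0,1]$ is omitted. The homogeneous $\alpha$-H\"older norm is $\|\cdot\|_\alpha$. We write $|\cdot|$ for Euclidean and $\ell^2$-norms, $\CM(Y)$ for the Cameron-Martin space of a Gaussian process $Y$, and $0^0:=1$.

Constants $C$ may change from line to line. They depend on the fixed parameters, but not on the level $n$, the sample size $N$, or the path and the functional in question. The relation $U_n\le n^{cn+o(n)}$ means $\limsup_n\log U_n/(n\log n)\le c$. For random variables, $U_N\le N^{c+o_\PP(1)}$ means $\PP[U_N>N^{c+\varepsilon}]\to0$ for all $\varepsilon>0$. Lower bounds and equalities are read in the same way. Finally, levels $n=n(N)$ are \emph{of scale} $u>0$ if $n\log n\sim u\log N$. In this case,
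\[
C^n=N^{o(1)}\qquad\text{and}\qquad n^{cn+o(n)}=N^{cu+o(1)} .
\]

\section{Rough paths as weighted space and their signatures}\label{sec:setting}

Throughout the article we fix
\[
\tfrac14<H\le\tfrac12,\qquad\tfrac12-H<\alpha<H,\qquad\beta,\gamma>0,\qquad\kappa:=\alpha-\tfrac1\gamma .
\]
For Brownian motion, every $\alpha\in(0,1/2)$ is allowed.

\subsection{Definition of the weighted space}

All rough paths are continuous and weakly geometric. We call $(p,q)$ a \emph{Young pair} if $1\le q\le p$ and $1/p+1/q>1$. Besides Chen's identity and the shuffle identity, we need the following two facts.
\begin{itemize}
\item[(R1)] The components of length $l$ of the signature of a $p$-rough path $\bx$ over $[s,t]$ are bounded by $C^l\,l^{-l/p}\|\bx\|^l_{p\text{-var};[s,t]}$, see \cite[Theorem~3.7]{LCL}.
\item[(R2)] Let $(p,q)$ be a Young pair, $\bx$ a $p$-rough path, and $g$ a continuous path of finite $q$-variation. Then the joint rough path over $(g,x)$ and the translated rough path $T_g\bx$ over $x+g$ are canonically defined and continuous in $(\bx,g)$. Their $p$-variation on $[s,t]$ is at most $C(\|\bx\|_{p\text{-var};[s,t]}+\|g\|_{q\text{-var};[s,t]})$, and $T_gT_h=T_{g+h}$, see \cite[Section~9.4]{FV}.
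\end{itemize}
For a rough path $\bx$ over $\R^d$, let $S_I(\bx)$ be the $I$-th signature component over $[0,1]$ of its canonical time extension, i.e.~of the joint rough path over $(t,x_t)$. We put
\[
\cP_n:=\operatorname{span}\{S_I:|I|\le n\},\qquad D_n:=(d+1)^{n+1}\ge\dim\cP_n .
\]

\begin{definition}
Let $\cX$ be the space of $\alpha$-H\"older rough paths over $\R^d$ with the uniform metric, and let $\psi(\bx):=\exp(\beta\|\bx\|_\alpha^\gamma)$. As in \cite{CST}, $\cB_\psi$ is the closure of the bounded continuous functions on $\cX$ in the norm $\|f\|_\psi:=\sup_{\bx\in\cX}|f(\bx)|/\psi(\bx)$.
\end{definition}

Each $S_I$ is continuous on H\"older balls and grows polynomially, so $S_I\in\cB_\psi$ by \cite[Lemma~2.7]{CST}. In order to treat H\"older paths and Gaussian paths together, we define for a Young pair $(p,q)$, $n\ge1$ and $\rho>0$ the set
\[
\cR_n^{p,q}(\rho):=\big\{T_g\bx:\ \|\bx\|_{p\text{-var}}\le\rho n^{1/p},\ \|g\|_{q\text{-var}}\le\rho n^{1/q}\big\}.
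\]
Its elements can be cut into $3n$ blocks of size $\rho$.

\begin{lemma}\label{lem:blocks}
Let $\bz\in\cR_n^{p,q}(\rho)$ have underlying path $z$. Then there is a partition $0=t_0<\ldots<t_{3n}=1$ with
\begin{equation}\label{eq:skeleton}
t_j-t_{j-1}\le1/n,\qquad|z_{t_j}-z_{t_i}|\le2\rho|j-i|^{1/q},
\end{equation}
such that the time-extended signature $\mathbf g_j$ of $\bz$ over $[t_{j-1},t_j]$ satisfies
\begin{equation}\label{eq:block}
|\langle e_I,\mathbf g_j\rangle|\le C^l\,l^{-l/p}\rho^{l-m}n^{-m}
\end{equation}
for every word $I$ of length $l$ with $m$ zeros. In particular, $|S_I(\bz)|\le C^n(\rho+1/n)^n$ if $|I|=n$.
\end{lemma}
\begin{proof}
Write $\bz=T_g\bx$ as in the definition. The function
\[
\omega(s,t):=\rho^{-p}\|\bx\|^p_{p\text{-var};[s,t]}+\rho^{-q}\|g\|^q_{q\text{-var};[s,t]}+n(t-s)
\]
is continuous and superadditive, with $\omega(0,1)\le3n$. Define $t_j$ by $\omega(0,t_j)=j\omega(0,1)/(3n)$. Then $\omega(t_i,t_j)\le j-i$ for $i\le j$, which gives \eqref{eq:skeleton}. By (R2), the rough path over $(nt,z_t/\rho)$ has $p$-variation at most $C$ on each block, so (R1) gives \eqref{eq:block}. Finally, Chen's identity writes $S_I(\bz)$ as a sum of $\binom{4n-1}{n}\le16^n$ products of such components.
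\end{proof}

\subsection{Gaussian rough paths}

Let $Y$ be a continuous centered Gaussian process in $\R^d$ with i.i.d.~components of covariance $R_Y$. For intervals $J,J'$ and $\varrho\ge1$ we put
\[
V_\varrho(R_Y;J\times J'):=\sup\Big(\sum_{i,j}\big|\E[(Y^1_{s_i}-Y^1_{s_{i-1}})(Y^1_{t_j}-Y^1_{t_{j-1}})]\big|^\varrho\Big)^{1/\varrho},
\]
where $(s_i)$ and $(t_j)$ run through the partitions of $J$ and $J'$. Let $B^{H'}$ be a fractional Brownian motion with $H'\in(1/4,1/2]$. We call $Y$ \emph{$(H',\lambda)$-regular} if $\lambda^2R_{B^{H'}}-R_Y$ is positive semi-definite and
\begin{equation}\label{eq:var}
V_{1/(2H')}(R_Y;[s,t]^2)\le\lambda^2(t-s)^{2H'}\qquad\text{for all }s<t .
\end{equation}
Under independent sums, the constants $\lambda^2$ add up. We use the following known results.
\begin{itemize}
\item[(G1)] Assume \eqref{eq:var} and let $p>1/H'$. Then the lifts of the dyadic piecewise linear interpolations of $Y$ converge to a $(1/p)$-H\"older rough path $\bY$, in $p$-variation and in every $L^s$ with $s<\infty$. Moreover, $\E[\|\bY\|_{p\text{-var}}^s]\le C_s\lambda^s$. If $(p,q)$ is a Young pair and the elements of $\CM(Y)$ have finite $q$-variation, then, for almost every $\omega$, we have $\bY(\omega+g)=T_g\bY(\omega)$ for all $g\in\CM(Y)$. See \cite[Chapter~15]{FV} together with \cite{FVnote}.
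\item[(G2)] $B^{H'}$ is $(H',C)$-regular \cite[Chapter~15]{FV}, and $\|g\|_{q\text{-var}}\le C\|g\|_{\CM(B^{H'})}$ whenever $1/q<H'+1/2$, see \cite{FVemb}.
\item[(G3)] Let $\mu_{H'}$ be the law of the lift of $B^{H'}$. Under $\mu_{H'}$, the elements of $\cP_n$ lie in the sum of the Wiener chaoses of order at most $n$. Hence any two of their $L^s$-norms, $0<s<\infty$, differ by a factor of at most $C^n$, see \cite[Theorem~5.10]{Janson}.
\end{itemize}
The \emph{training law} is $\mu:=\mu_H$. It is carried by $\cX$, and we abbreviate $\|\cdot\|_2:=\|\cdot\|_{L^2(\mu)}$. For $0<\eta<H'-1/4$ we will use the Young pair given by
\begin{equation}\label{eq:pq}
1/p=H'-\eta,\qquad1/q=H'+1/2-\eta .
\end{equation}
The next lemma follows the idea of \cite{CLL}.

\begin{lemma}\label{lem:borell}
Let $Y$ be $(H',\lambda)$-regular and let $(p,q)$ be as in \eqref{eq:pq}. For every $n\ge1$ there is a random variable $\rho_n$ with $\|\rho_n\|_{L^{2n}}\le C\lambda n^{\eta-H'}$ such that $\bY\in\cR_n^{p,q}(\rho_n)$ almost surely.
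\end{lemma}
\begin{proof}
The domination of the covariance and (G2) give $\|g\|_{q\text{-var}}\le C\lambda\|g\|_{\CM(Y)}$. By (G1), there is a compact set of paths, of probability at least $1/2$, on which $\|\bY\|_{p\text{-var}}\le C\lambda$ and the translation identity holds. Let $\Xi$ be the $\CM(Y)$-distance of $Y$ from this set. Borell's inequality \cite[Section~4.3]{Bog} gives $\PP[\Xi>u]\le e^{-u^2/2}$, whence $\|\Xi\|_{L^{2n}}\le C\sqrt n$. Almost surely, $\bY=T_g\bx$ with $\|\bx\|_{p\text{-var}}\le C\lambda$ and $\|g\|_{q\text{-var}}\le C\lambda(1+\Xi)$. So we can take $\rho_n:=C\lambda n^{\eta-H'}(1+\Xi/\sqrt n)$.
\end{proof}

\subsection{Size of the signature components}

\begin{lemma}\label{lem:size}
We have
\[
\max_{|I|=n}\|S_I\|_2\le n^{-Hn+o(n)},\qquad\max_{|I|=n}\|S_I\|_\psi\le n^{-\kappa n+o(n)} .
\]
Moreover, there are words $I_n$ of length $n$, not depending on $\alpha,\beta,\gamma$, with $\|S_{I_n}\|_\psi=n^{-\kappa n+o(n)}$.
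\end{lemma}
\begin{proof}
The first bound follows from Lemmas~\ref{lem:blocks} and~\ref{lem:borell} with $H'=H$, since $\eta$ is arbitrary. For $|I|=n$, (R1) and (R2) give $|S_I(\bx)|\le C^nn^{-\alpha n}(1+\|\bx\|_\alpha)^n$. The second bound then follows from
\begin{equation}\label{eq:weight}
\sup_{R\ge0}(1+R)^ne^{-\beta R^\gamma}\le C^nn^{n/\gamma}.
\end{equation}
For the last claim let $n$ be large, $k:=2\lfloor\log n\rfloor$ and $m:=\lfloor n/(k+1)\rfloor$. Let $I_n$ consist of $m$ copies of the word $(1,\ldots,1,0)$ with $k$ ones, followed by $k':=n-m(k+1)\le k$ zeros. For a smooth path $x$ along the first coordinate axis, and with $t_0:=0$,
\[
S_{I_n}(x)=\int_{0<t_1<\ldots<t_m<1}\frac{(1-t_m)^{k'}}{k'!}\prod_{j=1}^m\frac{(x_{t_j}-x_{t_{j-1}})^k}{k!}\,dt .
\]
The integrand is non-negative because $k$ is even. Take $x_t=Rm^{-\alpha}\sin^2(\pi mt)$, whose lift satisfies $\|\bx\|_\alpha\le\pi R$. If $|t_j-j/(2m)|\le1/(6m)$ for all $j$, then every increment has modulus at least $Rm^{-\alpha}/2$, and $t_m\le2/3$. Therefore
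\begin{equation}\label{eq:lower}
S_{I_n}(x)\ge(3m)^{-m}(3k)^{-k}\Big(\frac{Rm^{-\alpha}}{2k}\Big)^{km}.
\end{equation}
Here $km\sim n$, $\log m\sim\log n$, $m\log m=O(n)$ and $\log k=o(\log n)$. For $R=n^{1/\gamma}$, the right-hand side is thus $n^{-\kappa n+o(n)}$, while $\psi(\bx)\le C^n$.
\end{proof}

\section{Global estimates for linear functions of the signature}\label{sec:ineq}

The goal of this section is to bound $P\in\cP_n$ at an arbitrary rough path by $\|P\|_2$. We start from two classical estimates in one complex variable.

\subsection{Classical estimates}

Bernstein's lemma (see \cite[Chapter~4]{DL}) implies that a polynomial $f$ of degree at most $n$ satisfies
\begin{equation}\label{eq:bernstein}
|f(\zeta)|\le(1+2|\zeta|)^n\sup\nolimits_{[-1,1]}|f|,\qquad\zeta\in\mathbb C .
\end{equation}
Next, let $f$ be entire and bounded on the strip $-c\le\operatorname{Re}\zeta\le2$, where $c>0$. Hadamard's three lines theorem gives
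\begin{equation}\label{eq:hadamard}
|f(0)|^{2+c}\le\Big(\sup_{\operatorname{Re}\zeta=-c}|f(\zeta)|\Big)^2\Big(\sup_{\operatorname{Re}\zeta=2}|f(\zeta)|\Big)^c .
\end{equation}
We need a version of \eqref{eq:bernstein} in several variables whose constant does not depend on the dimension.

\begin{lemma}\label{lem:complex}
Let $F$ be a polynomial of degree at most $n$ on a finite dimensional real normed space, bounded by $M$ on the unit ball centered at $v_*$. If $\lambda\ge1$ and $\|v\|,\|v'\|\le\lambda$, then $|F(v_*+v+\mathbf iv')|\le(15\lambda)^nM$.
\end{lemma}
\begin{proof}
By \eqref{eq:bernstein} on the real lines through $v_*$, we have $|F|\le(5\lambda)^nM$ on the ball of radius $2\lambda$. Now apply \eqref{eq:bernstein} to $\zeta\mapsto F(v_*+v+\zeta v')$ at $\zeta=\mathbf i$.
\end{proof}

\subsection{From polygons to rough paths}

\begin{definition}
Let $n\ge1$, $q\ge1$ and $L:=5n$. We denote by $\cZ_{n,q}$ the set of piecewise linear paths $y$ in $\R^d$ with break points $0=s_0<\ldots<s_L=1$ such that
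\[
\Big|s_j-s_{j-1}-\frac1L\Big|\le\frac1{2L},\qquad|y_{s_j}-y_{s_i}|\le n^{-H}|j-i|^{1/q}\qquad\text{for all }i,j .
\]
For $P\in\cP_n$ we put $|P|_{n,q}:=\sup_{y\in\cZ_{n,q}}|P(y)|<\infty$.
\end{definition}

Every $y\in\cZ_{n,q}$ satisfies
\begin{equation}\label{eq:modulus}
|y_t-y_s|\le Cn^{-H}\min\big(n|t-s|,(n|t-s|)^{1/q}\big),\quad\text{whence}\quad\|y\|_{q\text{-var}}\le Cn^{1/q-H}.
\end{equation}

\begin{proposition}\label{prop:polygon}
Let $(p,q)$ be a Young pair. For all $P\in\cP_n$ and $\bz\in\cR_n^{p,q}(\rho)$,
\[
|P(\bz)|\le C^n\max(1,n^H\rho)^n\,|P|_{n,q}.
\]
\end{proposition}
\begin{proof}
We may assume $\rho\ge n^{-H}$. Write $P=\sum_{|I|\le n}\ell_IS_I$ and $\ell:=\sum_{|I|\le n}\ell_I\langle e_I,\cdot\rangle$.

First, we extend $P$ to complex polygons in space-time. These are sequences $v_j=(s_j,y_j)\in\mathbb C\times\mathbb C^d$, $j=0,\ldots,L$, with $v_0=0$ and $s_L=1$. We put
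\[
P(v):=\ell\big(\exp(v_1-v_0)\otimes\cdots\otimes\exp(v_L-v_{L-1})\big),
\]
which is a polynomial of degree at most $n$ in $v$. In the affine space of real polygons, $\cZ_{n,q}$ is the unit ball of a norm, centered at $(j/L,0)_j$. Hence Lemma~\ref{lem:complex} shows that
\begin{equation}\label{eq:cpolygon}
|P(v)|\le C^n(n^H\rho)^n|P|_{n,q}\quad\text{if}\quad|s_j-s_{j-1}|\le\tfrac1n,\ \ |y_j-y_i|\le14\rho|j-i|^{1/q}\ \text{ for all }i,j.
\end{equation}

Next, we take the blocks of Lemma~\ref{lem:blocks}, with signatures $\mathbf g_j$ and space-time increments $\Delta_j$. For signatures $\mathbf a_1,\ldots,\mathbf a_{3n}$ of real or complex space-time paths, with first levels $\mathbf a_j^{(1)}$, we define
\[
F(\mathbf a_1,\ldots,\mathbf a_{3n}):=\ell\Big(\bigotimes_{j=1}^{3n}\big(\mathbf a_j\otimes\exp(\Delta_j-\mathbf a_j^{(1)})\big)\Big).
\]
So each $\mathbf a_j$ is followed by the straight segment that leads back to the end point of the $j$-th block. By Chen's identity, $F(\mathbf g_1,\ldots,\mathbf g_{3n})=P(\bz)$. If we give $\langle e_I,\mathbf a_j\rangle$ the degree $|I|$, then $F$ is a polynomial of degree at most $n$. By the shuffle identity, there are thus numbers $c(J_1,\ldots,J_{3n})$, indexed by tuples of words, with
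\begin{equation}\label{eq:expand}
F(\mathbf a_1,\ldots,\mathbf a_{3n})=\sum_{|J_1|+\ldots+|J_{3n}|\le n}c(J_1,\ldots,J_{3n})\prod_{j=1}^{3n}\langle e_{J_j},\mathbf a_j\rangle .
\end{equation}

Now we estimate one coefficient. For $J_j=(i_1,\ldots,i_l)$ we choose
\[
\mathbf a_j:=\exp(\zeta_{j1}r_{j1}e_{i_1})\otimes\cdots\otimes\exp(\zeta_{jl}r_{jl}e_{i_l}),\qquad
r_{jk}:=\begin{cases}1/n&\text{if }i_k=0,\\ \rho\,l^{1/q-1}&\text{if }i_k\ne0,\end{cases}
\]
with complex numbers $\zeta_{jk}$ of modulus one. The coefficient of $\zeta_{j1}\cdots\zeta_{jl}$ in $\mathbf a_j$ is $r_{j1}\cdots r_{jl}\,e_{J_j}$. So \eqref{eq:expand} and Cauchy's inequality give
\begin{equation}\label{eq:cauchy}
|c(J_1,\ldots,J_{3n})|\prod\nolimits_{j,k}r_{jk}\le\sup\nolimits_\zeta|F(\mathbf a_1,\ldots,\mathbf a_{3n})| .
\end{equation}
Divide the return segment of block $j$ into $l+1$ equal steps, so that the block has $2l+1$ steps. Each of them has a time increment of modulus at most $1/n$, and a space increment of norm at most
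\[
\max\Big(\rho\,l^{1/q-1},\frac{2\rho+\rho\,l^{1/q}}{l+1}\Big)\le6\rho(2l+1)^{1/q-1},
\]
where the first entry is absent for $l=0$. Hence $\nu$ consecutive steps within one block move by at most $6\rho\nu^{1/q}$. A general run of $\nu$ steps consists of at most two incomplete blocks and at most $\nu$ complete blocks, so it moves by at most $14\rho\nu^{1/q}$ by \eqref{eq:skeleton}. There are at most $5n$ steps in total, and their time increments sum to one. After appending zero steps, we see that the right-hand side of \eqref{eq:cauchy} is bounded by \eqref{eq:cpolygon}.

Finally, since $1-1/q<1/p$, the estimate \eqref{eq:block} implies $|\langle e_{J_j},\mathbf g_j\rangle|\le C^l\prod_kr_{jk}$. For $\mathbf a_j=\mathbf g_j$, each term of \eqref{eq:expand} is therefore at most $C^n(n^H\rho)^n|P|_{n,q}$. The number of terms is at most $\binom{4n}{n}(d+1)^n\le C^n$.
\end{proof}

\subsection{From the training law to polygons}

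The Cameron-Martin formula controls the average of $P$ over $y+B^H$, whereas we need the value $P(y)$. We therefore deform the covariance of the noise. For a bounded even function $m\ge0$ on $\R$, let $X^m$ be the centered Gaussian process with i.i.d.~components of covariance
\begin{equation}\label{eq:spectral}
c_H\int_\R(e^{\mathbf i\xi t}-1)(e^{-\mathbf i\xi s}-1)\,|\xi|^{-1-2H}m(\xi)\,d\xi .
\end{equation}
Here $c_H$ is chosen such that $X^1=B^H$ in law. Multipliers add up under independent sums. For given $n$ we use the frequency decomposition
\[
\sigma_j:=\frac{2^{-j}}n,\qquad h_j(\xi):=1-e^{-\sigma_j^2\xi^2},\qquad v_0:=1-h_0,\qquad v_j:=h_{j-1}-h_j\quad(j\ge1).
\]
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $1/4<H'<H$ and $1/q<H+1/2$. Then:
\begin{enumerate}
\item $X^{h_j}$ is $(H',C\sigma_j^{H-H'})$-regular.
\item $X^{v_j}$ has smooth paths, and $\E\big[\|X^{v_j}\|_{\CM(B^H)}^2\big]\le C2^jn$.
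\item $\|y\|_{\CM(B^H)}^2\le Cn$ for all $y\in\cZ_{n,q}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:denoise}
Let $1/4<H'<H$ and $c:=H-H'$, and let $\eta,p,q$ be as in \eqref{eq:pq}. Then
\[
|P|_{n,q}\le C^nn^{2\eta n/c}\,\|P\|_2\qquad\text{for all }P\in\cP_n .
\]
\end{proposition}
\begin{proof}
Fix $y\in\cZ_{n,q}$ and $J\ge1$. No constant below depends on $y$ or $J$. For $m$ in the convex cone generated by $v_0,\ldots,v_J,h_J$, we define
\[
F(m):=\E\big[P(T_y\bX^m)\big].
\]
The lift exists by (G1). Indeed, $m$ is a linear combination of $1,h_0,\ldots,h_J$, so \eqref{eq:var} holds for some $\lambda$. If $X^m$ is replaced by a piecewise linear interpolation, then Wick's formula shows that the expectation is a polynomial of degree at most $n$ in $m$. By (G1) these polynomials converge pointwise on the cone. So $F$ is such a polynomial as well, and it extends to the complex linear span of the cone. We derive two bounds for $F$.

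First, let $m=\sum_{j=0}^Jb_jh_j$ with $0\le b_j\le2^{cj}$. By Lemma~\ref{lem:gauss}~(i), $X^m$ is $(H',\lambda)$-regular with $\lambda^2=C\sum_{j\ge0}2^{cj}\sigma_j^{2c}\le Cn^{-2c}$. Lemma~\ref{lem:borell} and \eqref{eq:modulus} show that $T_y\bX^m\in\cR_n^{p,q}(\rho)$ for a random $\rho$ with $\|\rho\|_{L^{2n}}\le Cn^{\eta-H}$. Thus $|F(m)|\le C^nn^{\eta n}|P|_{n,q}$ by Proposition~\ref{prop:polygon}. Since a box is the unit ball of a norm, Lemma~\ref{lem:complex} gives for complex coefficients
\begin{equation}\label{eq:rough}
\Big|F\Big(\sum_{j=0}^Jb_jh_j\Big)\Big|\le C^nn^{\eta n}|P|_{n,q}\qquad\text{if }|b_j|\le3\cdot2^{cj}.
\end{equation}

Second, let $m'=\sum_{j=0}^Jb_jv_j$ with $0\le b_j\le4^{-j-1}$. Then $X^{1+m'}$ has the law of $B^H+Z$, where $Z:=X^{m'}$ is smooth and independent of $B^H$. We condition on $Z$ and use the Cameron-Martin formula and the Cauchy-Schwarz inequality. With norms taken in $\CM(B^H)$, this yields
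\[
|F(1+m')|\le\|P\|_2\,\E\big[e^{\|y+Z\|^2/2}\big]\le\|P\|_2\,e^{\|y\|^2}\,\E\big[e^{\|Z\|^2}\big].
\]
Since $m'\le1/4$, the covariance of $Z$ is dominated by a quarter of that of $B^H$. So the eigenvalues $\lambda_k$ of the covariance operator of $Z$ in $\CM(B^H)$ are at most $1/4$. By Lemma~\ref{lem:gauss}~(ii), their sum is at most $C\sum_j4^{-j}2^jn\le Cn$. Hence
\[
\E\big[e^{\|Z\|^2}\big]=\prod\nolimits_k(1-2\lambda_k)^{-1/2}\le\exp\big(2\textstyle\sum_k\lambda_k\big)\le C^n .
\]
Using Lemma~\ref{lem:gauss}~(iii) and again Lemma~\ref{lem:complex}, we obtain for complex coefficients
\begin{equation}\label{eq:smooth}
\Big|F\Big(1+\sum_{j=0}^Jb_jv_j\Big)\Big|\le C^n\|P\|_2\qquad\text{if }|b_j|\le4^{-j}.
\end{equation}

Now we connect the two bounds by the family
\[
m_\zeta:=1-\sum_{j=0}^J2^{-j\zeta}v_j=\sum_{j=0}^{J-1}\big(2^{-j\zeta}-2^{-(j+1)\zeta}\big)h_j+2^{-J\zeta}h_J,\qquad\zeta\in\mathbb C .
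\]
The function $\zeta\mapsto F(m_\zeta)$ is entire and periodic in the imaginary direction. On the line $\operatorname{Re}\zeta=2$ it is bounded by \eqref{eq:smooth}, and on the line $\operatorname{Re}\zeta=-c$ by \eqref{eq:rough}. As $m_0=h_J$, we conclude from \eqref{eq:hadamard} that
\[
|F(h_J)|^{2+c}\le C^nn^{2\eta n}\,|P|_{n,q}^2\,\|P\|_2^c .
\]

Finally, let $J\to\infty$. By Lemma~\ref{lem:gauss}~(i) and (G1), $\|\bX^{h_J}\|_{p\text{-var}}\to0$ in every $L^s$. Since $P\circ T_y$ is continuous and of polynomial growth, $F(h_J)\to P(y)$. Taking the supremum over $y$ gives $|P|_{n,q}^{2+c}\le C^nn^{2\eta n}|P|_{n,q}^2\|P\|_2^c$, and the claim follows.
\end{proof}

\subsection{The sharp global inequality}

\begin{theorem}[Global bound on $\cP_n$]\label{thm:main}
The following statements hold.
\begin{enumerate}
\item For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge1$, $P\in\cP_n$ and $\bx\in\cX$,
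\[
|P(\bx)|\le C^nn^{\varepsilon n}\max\big(1,n^{H-\alpha}\|\bx\|_\alpha\big)^n\,\|P\|_2 .
\]
\item We have $\Lambda_n:=\sup_{0\ne P\in\cP_n}\|P\|_\psi/\|P\|_2=n^{(H-\kappa)n+o(n)}$.
\item For $1/4<H'<H$, we have $\sup_{0\ne P\in\cP_n}\|P\|_{L^2(\mu_{H'})}/\|P\|_2=n^{(H-H')n+o(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), fix $H'$ with $\max(1/4,1/2-\alpha)<H'<H$. Choose $\eta$ in \eqref{eq:pq} so small that $2\eta/(H-H')\le\varepsilon$ and $\alpha+1/q>1$. Then $(1/\alpha,q)$ is a Young pair, and $\bx\in\cR_n^{1/\alpha,q}(\rho)$ for $\rho=\max(n^{-H},n^{-\alpha}\|\bx\|_\alpha)$. Now combine Propositions~\ref{prop:polygon} and~\ref{prop:denoise}.

In (ii), the upper bound follows from (i) and \eqref{eq:weight}. For the lower bound, take $P=S_{I_n}$ from Lemma~\ref{lem:size}.

For (iii), Lemma~\ref{lem:borell} with $Y=B^{H'}$ and Proposition~\ref{prop:polygon} give
\[
\|P\|_{L^2(\mu_{H'})}\le C^nn^{(H-H'+\eta)n}|P|_{n,q}.
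\]
Proposition~\ref{prop:denoise} and $\eta\downarrow0$ yield the upper bound. Conversely, apply (ii) and Lemma~\ref{lem:size} with $H'$ in place of $H$ and with some $\alpha\in(1/2-H',H')$. This shows that
\begin{equation}\label{eq:l2size}
\|S_{I_n}\|_{L^2(\mu_{H'})}=n^{-H'n+o(n)},
\end{equation}
so $P=S_{I_n}$ gives the lower bound.
\end{proof}

A first consequence is that mean square projection does not, by itself, produce the global approximations of \cite{CST}.

\begin{corollary}[Runge phenomenon]
Let $Q_n$ be the orthogonal projection of $L^2(\mu)$ onto $\cP_n$. Then $\sup_n\|Q_nf\|_\psi=\infty$ for all $f$ in a residual subset of the bounded continuous functions on $\cX$.
\end{corollary}
\begin{proof}
Let $K_n$ be the kernel of $Q_n$. By (G3), the operator norm of $Q_n$ from the bounded continuous functions to $\cB_\psi$ is
\[
\sup_{\bx}\frac{\|K_n(\bx,\cdot)\|_{L^1(\mu)}}{\psi(\bx)}\ge C^{-n}\sup_{\bx}\frac{\|K_n(\bx,\cdot)\|_2}{\psi(\bx)}=C^{-n}\Lambda_n\to\infty .
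\]
The Banach-Steinhaus theorem completes the proof.
\end{proof}

\section{Global learning with signatures}\label{sec:learn}

From now on we observe
\[
Y_i=f(\bX_i)+\epsilon_i,\qquad i=1,\ldots,N,
\]
together with the paths $\bX_i$. The $\bX_i$ have law $\mu$, the $\epsilon_i$ are standard normal, and all these variables are independent. We write $\PP_f$ for the law of the data and put $|g|_N^2:=\sum_{i=1}^Ng(\bX_i)^2$.

\subsection{Gaussian process regression}

Let $a_n>0$ satisfy $a_n=n^{\delta n+o(n)}$ with $\delta<\kappa$. We consider the signature kernel $k(\bx,\bx'):=\sum_Ia_{|I|}^2S_I(\bx)S_I(\bx')$. The choice $a_n=1$ gives the unweighted kernel of \cite{KO,Salvi}. By Lemma~\ref{lem:size}, the tails $\tau_n:=\sum_{|I|>n}a_{|I|}\|S_I\|_\psi$ and $E_n:=\sum_{|I|>n}a_{|I|}|S_I|$ satisfy
\begin{equation}\label{eq:tails}
\tau_n\le n^{(\delta-\kappa)n+o(n)},\qquad\|E_n\|_2\le n^{(\delta-H)n+o(n)} .
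\end{equation}
In particular, $Aw:=\sum_Ia_{|I|}w_IS_I$ defines a bounded operator $A:\ell^2\to\cB_\psi$. Its range $\cH$, with the quotient norm, is the reproducing kernel Hilbert space of $k$. If $A_n$ denotes the truncation of the sum to $|I|\le n$, then
\begin{equation}\label{eq:trunc}
\|Aw-A_nw\|_\psi\le\tau_n|w|,\qquad|Aw-A_nw|\le|w|\,E_n\ \text{ on }\cX .
\end{equation}
The \emph{prior} is the law of $Aw$ for i.i.d.~standard normal $w_I$. This is the $\cB_\psi$-valued Gaussian process of \cite[Theorem~6.5]{CST}.

\begin{remark}
The threshold $\kappa$ cannot be raised: for $\delta>\kappa$, Lemma~\ref{lem:size} shows that the unit ball of $\cH$ is unbounded in $\cB_\psi$. The larger range in \cite[Remark~6.6]{CST} is computed from a decay $1/n!$ of the $n$-th signature level. By \eqref{eq:lower}, this decay does not hold uniformly on balls of rough paths.
\end{remark}

Put $\phi_i:=(a_{|I|}S_I(\bX_i))_I\in\ell^2$ and $\Gamma:=(\id+\sum_i\phi_i\otimes\phi_i)^{-1}$. By Gaussian conditioning, the \emph{posterior} $\Pi_N$ is the law of $\widehat f_N+AG$, where $G$ is a centered Gaussian family with covariance $\Gamma$ and
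\[
\widehat f_N:=A\Gamma\sum\nolimits_iY_i\phi_i .
\]
The posterior mean $\widehat f_N$ minimizes $\sum_i(Y_i-g(\bX_i))^2+\|g\|_\cH^2$ over $g\in\cH$. If $f=Aw$ with $w\in\ell^2$, then
\begin{equation}\label{eq:error}
\widehat f_N-f=A(U-\Gamma w),\qquad U:=\Gamma\sum\nolimits_i\epsilon_i\phi_i .
\end{equation}
Given the training paths, $U$ is centered Gaussian with covariance $\Gamma-\Gamma^2$. The central quantity is the largest weighted posterior standard deviation,
\[
s_N:=\|A\Gamma^{1/2}\|_{\ell^2\to\cB_\psi}=\sup\big\{\|Aw\|_\psi:\ |w|^2+|Aw|_N^2\le1\big\}.
\]

\subsection{Optimal rates on $\cB_\psi$}

The relevant levels are of scale $u_*:=1/(2H-2\delta)$. Note that the exponent \eqref{eq:r} satisfies
\[
r=(\kappa-\delta)u_*=\tfrac12-(H-\kappa)u_* .
\]

\begin{lemma}\label{lem:empirical}
Let $n$ be of scale $u$. With probability tending to one, all $P\in\cP_n$ satisfy
\[
\|P\|_\psi\le N^{(H-\kappa)u-1/2+o(1)}\,|P|_N .
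\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be the empirical Gram matrix, normalized by $1/N$, of an $L^2(\mu)$-orthonormal basis of $\cP_n$. By (G3), the expected squared Hilbert-Schmidt norm of $\Sigma-\id$ is at most $D_n^2C^n/N\to0$. Thus $\|P\|_2\le2N^{-1/2}|P|_N$ on $\cP_n$ with probability tending to one. Now apply Theorem~\ref{thm:main}~(ii).
\end{proof}

\begin{lemma}\label{lem:variance}
We have $s_N=N^{-r+o_\PP(1)}$. Moreover, given the training paths, every centered Gaussian family $G'$ with covariance at most $\Gamma$ satisfies $\E[\|AG'\|_\psi]\le N^{o(1)}(s_N+1/N)$.
\end{lemma}
\begin{proof}
Let $n$ be of scale $u_*$. By \eqref{eq:tails} and Markov's inequality, $\tau_n\le N^{-r+o(1)}$ and $|E_n|_N\le N^{o_\PP(1)}$. If $|w|^2+|Aw|_N^2\le1$, then $|A_nw|_N\le1+|E_n|_N$ by \eqref{eq:trunc}. Lemma~\ref{lem:empirical} therefore gives $\|Aw\|_\psi\le\|A_nw\|_\psi+\tau_n\le N^{-r+o_\PP(1)}$, uniformly in $w$. Conversely, let $w$ be the unit vector of the word $I_n$. Then Lemma~\ref{lem:size} gives $\|Aw\|_\psi=N^{-r+o(1)}$ and $|Aw|_N\le N^{o_\PP(1)}$. This proves the first claim.

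For the second claim, let $n$ be of scale $2/(\kappa-\delta)$, so that $\tau_n\le1/N$ for large $N$. Each $G'_I$ has variance at most one, whence $\E[\|AG'-A_nG'\|_\psi]\le\tau_n$. Write $A_nG'=\sum_{j\le D_n}Z_jg_j$ with $g_j\in\cP_n$ and a standard normal vector $Z$. For $l\in\cB_\psi^*$ of norm one, we have $\sum_jl(g_j)^2\le|\Gamma^{1/2}A_n^*l|^2\le(s_N+\tau_n)^2$. Hence $\|A_nG'\|_\psi\le(s_N+\tau_n)|Z|$, and $\E|Z|\le\sqrt{D_n}=N^{o(1)}$.
\end{proof}

We also record that the posterior is spread out at the scale $s_N$. Choose $l\in\cB_\psi^*$ of norm one such that $l(AG)$ has standard deviation at least $s_N/2$. Bounding the normal density, we obtain
\begin{equation}\label{eq:smallball}
\Pi_N\big(g:\|g-f\|_\psi\le t\big)\le2t/s_N\qquad\text{for all }f\in\cB_\psi,\ t\ge0 .
\end{equation}

\begin{theorem}[Optimal contraction on $\cB_\psi$]\label{thm:rate}
For every $\varepsilon>0$, the following holds as $N\to\infty$.
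\begin{enumerate}
\item Uniformly over $\|f\|_\cH\le1$, we have $\PP_f\big[\|\widehat f_N-f\|_\psi\le N^{-r+\varepsilon}\big]\to1$ and
\[
\Pi_N\big(g:\ N^{-r-\varepsilon}\le\|g-f\|_\psi\le N^{-r+\varepsilon}\big)\to1\quad\text{in }\PP_f\text{-probability}.
\]
\item For every sequence of estimators $T_N$,
\[
\inf_{\|f\|_\cH\le1}\PP_f\big[\|T_N-f\|_\psi\le N^{-r-\varepsilon}\big]\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), write $f=Aw$ with $|w|\le1$. Then $\|A\Gamma w\|_\psi\le s_N$. By Lemma~\ref{lem:variance} and Markov's inequality, both $\|AU\|_\psi$ and $\|AG\|_\psi$ are at most $N^{-r+o_\PP(1)}$, and their laws do not depend on $f$. So the upper bounds follow from \eqref{eq:error}, and the lower bound from \eqref{eq:smallball}.

For (ii), let $n$ be of scale $u$, where $u>u_*$ and $(\kappa-\delta)u<r+\varepsilon$. By Lemma~\ref{lem:size}, the function $g_N:=a_nS_{I_n}$ satisfies
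\[
\|g_N\|_\cH\le1,\qquad N\|g_N\|_2^2\to0,\qquad N^{r+\varepsilon}\|g_N\|_\psi\to\infty .
\]
Fix $m\in\mathbb N$ and put $f_j:=jg_N/m$ for $j=1,\ldots,m$. The relative entropy of $\PP_{f_j}$ with respect to $\PP_0$ is $N\|f_j\|_2^2/2\to0$. By Pinsker's inequality, their total variation distance tends to zero. For large $N$, the $m$ events $\{\|T_N-f_j\|_\psi\le N^{-r-\varepsilon}\}$ are disjoint. So, for some $j$, the $j$-th event has $\PP_{f_j}$-probability at most $1/m+o(1)$. Since $m$ is arbitrary, the claim follows.
\end{proof}

\subsection{Least squares without tuning}

The posterior depends on the choice of $\delta$. We now give an estimator that uses none of the parameters. Let $\widehat n$ be the smallest minimizer of the Schwarz-type criterion \cite{Schwarz}
\[
n\ \mapsto\ \min_{P\in\cP_n}\sum_{i=1}^N\big(Y_i-P(\bX_i)\big)^2+(d+1)^{n+1}\log N ,
\]
and let $\widehat P_N\in\cP_{\widehat n}$ be a corresponding least squares fit.

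\begin{theorem}[Adaptive global learning]\label{thm:ls}
For all $H,\alpha,\beta,\gamma$ and $(a_n)$ as above, and uniformly over $\|f\|_\cH\le1$, we have $\|\widehat P_N-f\|_\psi\le N^{-r+o_\PP(1)}$.
\end{theorem}
\begin{proof}
Let $m$ be of scale $u>u_*$. Write $f=Aw$ with $|w|\le1$, and put $f_m:=A_mw$. We identify functions with their vectors of sample values, and denote by $\pi_n$ the orthogonal projection of $\R^N$ onto $\cP_n$. With probability tending to one, the conclusion of Lemma~\ref{lem:empirical} holds at level $m$, and
\[
|f-f_m|_N\le|E_m|_N\le1,\qquad|\pi_n\epsilon|^2\le\tfrac18D_n\log N\quad\text{for all }n\ge0 .
\]
The first bound follows from $N\|E_m\|_2^2\to0$. The second follows from Chebyshev's inequality for chi-square variables with at most $D_n$ degrees of freedom, because $\sum_n1/D_n<\infty$. We work on this event and take $N$ large. For $n\ge m$ we then have
\begin{equation}\label{eq:ls}
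|\pi_n(Y-f_m)|^2\le2|\pi_n\epsilon|^2+2<\tfrac12D_n\log N .
\end{equation}
Passing from $m$ to a level $n>m$ lowers the sum of squares by $|(\pi_n-\pi_m)Y|^2\le|\pi_n(Y-f_m)|^2$, while it raises the penalty by at least $\frac12D_n\log N$. Hence $\widehat n\le m$. Comparing the criterion at $\widehat n$ and $m$ now gives $|\pi_mY-\pi_{\widehat n}Y|^2\le D_m\log N$. Together with \eqref{eq:ls} for $n=m$, this shows $|\widehat P_N-f_m|_N\le N^{o(1)}$. By Lemma~\ref{lem:empirical} and \eqref{eq:tails},
\[
\|\widehat P_N-f\|_\psi\le N^{(H-\kappa)u-1/2+o(1)}+N^{-(\kappa-\delta)u+o(1)} .
\]
Both exponents tend to $-r$ as $u\downarrow u_*$.
\end{proof}

The first two examples of Section~\ref{sec:examples} use other error norms.

\begin{corollary}\label{cor:norms}
Theorems~\ref{thm:rate} and~\ref{thm:ls} remain true for $\delta<\kappa$ if $\|\cdot\|_\psi$ and $\kappa$ are replaced by
\begin{enumerate}
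\item the supremum norm on $\{\|\bx\|_\alpha\le R\}$ for some $R>0$, and $\kappa=\alpha$; or
\item the norm of $L^2(\mu_{H'})$ for some $H'\in(1/4,H)$, and $\kappa=H'$.
\end{enumerate}
\end{corollary}
\begin{proof}
The proofs use the error norm only through Lemma~\ref{lem:size} and the upper bound in Theorem~\ref{thm:main}~(ii). In case (i), these estimates follow from (R1), from \eqref{eq:lower} with a fixed radius, and from Theorem~\ref{thm:main}~(i). In case (ii), they follow from Lemma~\ref{lem:size} for $H'$, from \eqref{eq:l2size}, and from Theorem~\ref{thm:main}~(iii).
\end{proof}

\section{Uncertainty quantification for signature kernel regression}\label{sec:uq}

We now ask whether the posterior reports its own error correctly. Fix $\theta\in(0,1)$. The \emph{global credible band} is
\[
\mathcal C_N:=\big\{g\in\cB_\psi:\ |g(\bx)-\widehat f_N(\bx)|\le R_N\psi(\bx)\text{ for all }\bx\in\cX\big\},
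\]
where $R_N$ is the smallest radius with $\Pi_N(\mathcal C_N)\ge1-\theta$. This radius depends on the data only through the training paths. Distances below are taken in $\cB_\psi$.

\begin{theorem}[Coverage of global credible bands]\label{thm:cover}
We have $R_N=N^{-r+o_\PP(1)}$, and the following statements hold.
\begin{enumerate}
\item For every $f\in\cH$, we have $\liminf_N\PP_f[f\in\mathcal C_N]\ge1-\theta$.
\item Let $\cH'$ be the reproducing kernel Hilbert space for coefficients $n^{\delta'n+o(n)}$, where $\delta<\delta'<\kappa$. Then $\inf_{\|f\|_{\cH'}\le1}\PP_f[f\in\mathcal C_N]\to0$.
\item Let $f\in\cB_\psi\cap L^2(\mu)$. If $\liminf_N\PP_f[f\in\mathcal C_N]>0$, then $\dist(f,\cP_n)\le n^{-cn}$ for some $c>0$ and all large $n$. If $\dist(f,\cP_n)\ge n^{-o(n)}$, then $\PP_f[f\in\mathcal C_N]\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given the training paths, \eqref{eq:smallball} and Markov's inequality show that $(1-\theta)s_N/2\le R_N\le\E[\|AG\|_\psi]/\theta$. So the size of $R_N$ follows from Lemma~\ref{lem:variance}.

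For (i), write $f=Aw$ with $w$ orthogonal to the kernel of $A$, and put $b_N:=|\Gamma^{1/2}w|$. For $l\in\cB_\psi^*$ we have $b_N\le|w-A^*l|+s_N\|l\|$. Since $w$ lies in the closure of the range of $A^*$, it follows that $b_N\to0$ in probability.

We now condition on the training paths. Let $K:=\{v:\|Av\|_\psi\le R_N\}$, which is convex and symmetric. By \eqref{eq:error}, the coverage probability is $\PP[U-\Gamma w\in K]$. Split $w=w_1+w_2$ along the spectral subspaces of $\Gamma$ for $(0,1/2]$ and $(1/2,1]$. On the first subspace, $\Gamma-\Gamma^2\ge\Gamma/2$. Hence $\Gamma w_1$ has norm at most $\sqrt2\,b_N$ in the Cameron-Martin space of $U$. By Pinsker's inequality, shifting $U$ by $\Gamma w_1$ changes probabilities by at most $b_N$.

On the second subspace we have $|w_2|\le\sqrt2\,b_N$. Write $w_2=|w_2|e$ with a unit vector $e$, and put $\varphi(t):=\PP[U+t\Gamma e\in K]$. By Anderson's inequality \cite[Section~2.8]{Bog}, $\varphi$ is even and non-increasing in $|t|$. Let $Z$ be an independent standard normal variable. Then $U+Z\Gamma e$ has covariance $\Gamma-\Gamma^2+\Gamma e\otimes\Gamma e\le\Gamma$. So $G$ has the law of $U+Z\Gamma e$ plus an independent term, and Anderson's inequality gives
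\[
1-\theta\le\PP[G\in K]\le\E[\varphi(Z)]\le\PP\big[|Z|\le|w_2|\big]+\varphi(|w_2|)\le2b_N+\PP[U-\Gamma w_2\in K].
\]
Altogether, the conditional coverage is at least $1-\theta-3b_N$. As $b_N\le|w|$, dominated convergence proves (i).

For (ii), the exponent $r'$ belonging to $\delta'$ is smaller than $r$, because $\kappa<H$. So $R_N\le N^{-(r+r')/2}$ with probability tending to one. Now apply Theorem~\ref{thm:rate}~(ii) to $\cH'$ and $T_N=\widehat f_N$.

For (iii), the minimizing property of $\widehat f_N$ gives $\|\widehat f_N\|_\cH^2\le\sum_iY_i^2$. With probability tending to one, we thus have $\|\widehat f_N\|_\cH\le N$ and $R_N\le N^{-r/2}$. If this event meets $\{f\in\mathcal C_N\}$, then \eqref{eq:trunc} yields the deterministic inequality
\begin{equation}\label{eq:inverse}
\dist(f,\cP_n)\le N^{-r/2}+N\tau_n\qquad\text{for all }n .
\end{equation}
If $n$ is of scale $2/(\kappa-\delta)$, the right-hand side is eventually at most $n^{-cn}$ with $c:=r(\kappa-\delta)/5$. If the coverage has a positive limit inferior, then \eqref{eq:inverse} holds for all large $N$. The first assertion follows by taking $N=\lceil n^{(\kappa-\delta)n/2}\rceil$. If the coverage has a positive limit superior, then \eqref{eq:inverse} holds for infinitely many $N$. Hence $\dist(f,\cP_n)\le n^{-cn}$ for infinitely many $n$, which proves the second assertion.
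\end{proof}

\begin{example}\label{ex:max}
Let $f(\bx):=\max_{t\le1}x_t^1$. On the straight lines $x_t=ste_1$ with $|s|\le1$, the weight is bounded, $f$ equals $\max(s,0)$, and the elements of $\cP_n$ are polynomials of degree at most $n$ in $s$. Bernstein's lower bound for the approximation of $|s|$ (see \cite{DL}) gives $\dist(f,\cP_n)\ge1/(Cn)$. Hence $\PP_f[f\in\mathcal C_N]\to0$.
\end{example}

\begin{remark}
We close with three comments on the scope of the results.
\begin{enumerate}
\item The proof of Theorem~\ref{thm:cover}~(i) uses only that the credible set is closed, convex and symmetric about $\widehat f_N$, with a shape determined by the training paths. It therefore also covers credible intervals at a single rough path, and bands proportional to the posterior standard deviation.
\item The training law may be replaced by $\varphi\,d\mu$, where $\int(\varphi^{1+\varepsilon}+\varphi^{-\varepsilon})\,d\mu<\infty$ for some $\varepsilon>0$. Indeed, by H\"older's inequality and (G3), all $L^s$-norms under the two laws agree on $\cP_n$ up to a factor $C^n$. By Girsanov's theorem, this includes Brownian motion with any bounded path-dependent drift.
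\item We have determined exponents, and not the factors $N^{o(1)}$. The cases $H>1/2$ and $\alpha\le1/2-H$, as well as diffusions with state-dependent volatility as training laws, are not treated here.
\end{enumerate}
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For (i), put $c:=H-H'$ and $\sigma:=\sigma_j$. We have $h_j(\xi)\le\min(1,\sigma^2\xi^2)\le|\sigma\xi|^{2c}$. By \eqref{eq:spectral}, the covariance $R_j$ of $X^{h_j}$ is thus dominated by $C\sigma^{2c}R_{B^{H'}}$. Moreover, all increments of $X^{h_j}$ have variance at most
\[
C\int_\R|\xi|^{-1-2H}\min(1,\sigma^2\xi^2)\,d\xi\le C\sigma^{2H}.
\]
So all rectangular increments of $R_j$ are bounded by $C\sigma^{2H}$.

Next, let $R:=R_{B^H}$ and $\varrho:=1/(2H)$. We claim that $V_\varrho(R;J\times J')\le Cu^{2H}$ for any two intervals $J,J'\subseteq\R$ of length $u$. If they meet, this follows from (G2) and the stationarity of the increments. If they are disjoint, then all the covariances involved are non-positive, because $H\le1/2$. So $V_\varrho\le V_1$, and $V_1$ is the modulus of the covariance of the two total increments, which is at most $u^{2H}$.

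The process $X^{1-h_j}$ has the increments of $B^H$ convolved with the normal density of variance $\sigma^2$. Hence the rectangular increments of $R-R_j$ are averages of translated rectangular increments of $R$. The claim and Minkowski's inequality give $V_\varrho(R_j;[s,t]^2)\le C(t-s)^{2H}$. Interpolating with the uniform bound, we arrive at
\[
V_{1/(2H')}(R_j;[s,t]^2)\le\big(C(t-s)^{2H}\big)^{H'/H}\big(C\sigma^{2H}\big)^{1-H'/H}\le C\sigma^{2c}(t-s)^{2H'} .
\]

For (ii) and (iii), we prove a common statement. Let $0<\sigma\le1$ and $0<b<H+1/2$, and let $y$ be a possibly random Lipschitz path with
\begin{equation}\label{eq:common}
\E\big[|y_t-y_s|^2\big]\le C\sigma^{2H}\chi(|t-s|/\sigma),\qquad\text{where }\chi(u):=\min(u^2,u^{2b}).
\end{equation}
We show that $\E[\|y\|^2_{\CM(B^H)}]\le C/\sigma$. Extend $y$ to $\R$ by constants. Fourier inversion gives $y_t=\int(e^{\mathbf i\xi t}-1)\,\widehat{y'}(\xi)/(2\pi\mathbf i\xi)\,d\xi$. By \eqref{eq:spectral} with $m=1$, it follows that
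\[
\|y\|^2_{\CM(B^H)}\le C\int_\R|\widehat{y'}(\xi)|^2\,|\xi|^{2H-1}d\xi .
\]
For $H=1/2$, the right-hand side is a multiple of $\int_0^1|y'|^2dt$. Its expectation is at most $C/\sigma$ by \eqref{eq:common} and Fatou's lemma. For $H<1/2$, Plancherel's theorem shows that it is a multiple of $\int_0^\infty\int_\R|y_{s+u}-y_s|^2u^{-2H-2}\,ds\,du$. The inner integrand vanishes unless $-u\le s\le1$. So the expectation is at most
\[
C\sigma^{2H}\int_0^\infty\chi(u/\sigma)u^{-2H-2}du+C\sigma^{2H-2b}\int_1^\infty u^{-2H-1}du\le\frac C\sigma ,
\]
where we used $2H<1$ and $2b<2H+1$.

Finally, $0\le v_j(\xi)\le e^{-\sigma_j^2\xi^2}$. So $X^{v_j}$ has smooth paths, and \eqref{eq:spectral} gives \eqref{eq:common} with $\sigma=\sigma_j$ and $b=H$. This proves (ii). By \eqref{eq:modulus}, each $y\in\cZ_{n,q}$ satisfies \eqref{eq:common} with $\sigma=1/n$ and $b=1/q$. This proves (iii).
\end{proof}

\end{document}
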